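\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ep}{\epsilon}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\title{On weak approximation of $U$-statistics without moment or non-degeneracy conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For any measurable kernel of any order, we show that the sequential process of $U$-statistics can be approximated in probability by a homogeneous Gaussian chaos if and only if the largest jackknife difference is negligible. The degree $r$ of the chaos forces the norming to be $n^{-r/2}$, up to a slowly varying factor. Asymptotic normality, under whatever centering and norming, implies a functional limit theorem with limit $W(t^r)$. The case $r=1$ gives a necessary and sufficient condition for the Wiener approximation of pseudo-self-normalized $U$-statistics.
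\end{abstract}

\section{Introduction}
Combining random thinning of the sample with the invariance principle for multilinear polynomials of Rotar' \cite{rot} and of Mossel, O'Donnell and Oleszkiewicz \cite{moo}, we determine when a process of $U$-statistics admits a non-trivial approximation by continuous processes, and what these processes are. Nasari \cite{nas} obtained a Wiener approximation assuming that (i) the kernel has $\frac43$ moments, with an extra logarithm, and that (ii) its first projection is in the domain of attraction of the normal law. His theorem extends that of Miller and Sen \cite{mil}. We replace (i) and (ii) by a necessary and sufficient condition, and we prove that (ii) is itself a consequence of the approximation. This comes out of a general theorem in which the kernel need not be integrable or non-degenerate and no rate of convergence is prescribed. The rate, the centering and the form of the approximating process are all conclusions of that theorem. It also yields a characterization of all kernels whose $U$-statistics are asymptotically normal. Earlier results are discussed in Remarks 3 and 4.

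\section{Main results and Background}
Let $X_1,X_2,\ldots$ be i.i.d.\ real random variables and let $h$ be a symmetric real Borel function of $m\ge1$ variables. No moments are assumed. For $I=\{i_1,\ldots,i_m\}$ write $h_I=h(X_{i_1},\ldots,X_{i_m})$. For a finite set $A$ of at least $m$ indices put
$$U(A)=\binom{|A|}{m}^{-1}\sum_{I\subset A,\ |I|=m}h_I,\qquad U_n=U(\{1,\ldots,n\}).$$
For real $x\ge m$ we define $U_x$ by linear interpolation, and we set $U_x=U_m$ for $x<m$. The last convention affects none of the results. For $n>m$, the jackknife differences, their maximum and their sum of squares are
$$d_{n,i}=U_n-U(\{1,\ldots,n\}\setminus\{i\}),\qquad M_n=\max_{i\le n}|d_{n,i}|,\qquad J_n^2=\sum_{i=1}^n d_{n,i}^2.$$
Our basic condition is
\begin{equation}
\PP(M_n\ge\ep J_n)\longrightarrow0\quad\text{for every }\ep>0.\tag{N}
\end{equation}
Throughout, $[\,\cdot\,]$ is the integer part, $|\cdot|$ is the Euclidean norm, $W$ is a standard Wiener process, and $\bW=(W_1,W_2,\ldots)$ is a sequence of independent copies of $W$.

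\head{Definition.} Write $x_S=\prod_{i\in S}x_i$. A finite sum $\sum_S\alpha_Sx_S$ is a \emph{multilinear polynomial}. It is a \emph{form of degree $r$} if only sets with $|S|=r$ occur and $\sum_S\alpha_S^2=1$.

\head{Remark 1.} If $P$ is a form of degree $r$, then $P(\bW(t))$ is a continuous martingale with variance $t^r$, and $\E|\nabla P(\bW(1))|^2=r$. For $r=1$ it is a standard Wiener process and $|\nabla P|=1$.

\head{Theorem 1.} \emph{The following statements are equivalent.}
\begin{itemize}
\item[(a)] \emph{Condition} (N) \emph{holds.}
\item[(b)] \emph{For some constants $a_n$ and $b_n>0$, the processes $(U_{nt}-a_n)/b_n$, $1\le t\le2$, are tight in $C[1,2]$, and no subsequence of $(U_n-a_n)/b_n$ converges in law to a constant.}
\item[(c)] \emph{There are an integer $r\in\{1,\ldots,m\}$, a number $\theta$, constants $b_n=n^{-r/2}\ell(n)$ with $\ell$ slowly varying, forms $P_n$ of degree $r$ and, on an extension of the probability space, copies $\bW^{(n)}$ of $\bW$ such that}
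$$\sup_{0\le t\le1}\left|\Big(\frac{[nt]}{n}\Big)^r\,\frac{U_{[nt]}-\theta}{b_n}-P_n(\bW^{(n)}(t))\right|=o_P(1)$$
\emph{and} $J_n/b_n=|\nabla P_n(\bW^{(n)}(1))|+o_P(1)$.
\end{itemize}
\emph{When they hold, $r$ and $\theta$ are unique, and}
\begin{equation}\label{stud}
\sup_{0\le t\le1}\left|\Big(\frac{[nt]}{n}\Big)^r\,\frac{U_{[nt]}-\theta}{J_n}-\frac{P_n(\bW^{(n)}(t))}{|\nabla P_n(\bW^{(n)}(1))|}\right|=o_P(1).
\end{equation}

We call $r$ the \emph{rank}. The next theorem describes the Gaussian case. In particular, it shows that a central limit theorem for $U_n$ always entails a functional one.

\head{Theorem 2.} \emph{The following statements are equivalent.}
\begin{itemize}
\item[(a)] \emph{Condition} (N) \emph{holds, and $J_n/\beta_n\to_P1$ for some constants $\beta_n>0$.}
\item[(b)] \emph{$(U_n-a_n)/b_n\to_dN(0,1)$ for some constants $a_n$ and $b_n>0$.}
\item[(c)] \emph{For some $r\in\{1,\ldots,m\}$, some $\theta$ and some $b_n=n^{-r/2}\ell(n)$ with $\ell$ slowly varying,}
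$$\Big(\frac{[nt]}{n}\Big)^r\,\frac{U_{[nt]}-\theta}{b_n}\longrightarrow_dW(t^r)\quad\text{on }(D[0,1],\rho).$$
\end{itemize}
\emph{When they hold, $r$ is the rank, any $b_n$ from} (b) \emph{can be used in} (c), \emph{$a_n-\theta=o(b_n)$, and $J_n^2/b_n^2\to_Pr$. If $r=1$, an extension of the probability space carries a single Wiener process $W$ with}
\begin{equation}\label{single}
\sup_{0\le t\le1}\left|\frac{[nt](U_{[nt]}-\theta)}{nb_n}-\frac{W(nt)}{n^{1/2}}\right|=o_P(1).
\end{equation}

\head{Remark 2.} Here $\rho$ is the uniform metric. Convergence on $(D[0,1],\rho)$ means convergence in law of every functional that is measurable for the coordinate $\sigma$-field and $\rho$-continuous at almost every path of the limit. Theorem 2 gives $(U_n-\theta)/J_n\to_dN(0,1/r)$. Every rank $r\le m$ occurs in Theorem 2 (Example 3). For $r\ge2$ we claim only couplings that depend on $n$.

\medskip
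Suppose now that $\E|h|<\infty$, where $h$ also stands for $h(X_1,\ldots,X_m)$. Following \cite{nas}, put
$$\theta=\E h,\quad\tilde h_1(x)=\E(h-\theta\mid X_1=x),\quad V_n^2=\sum_{i=1}^n\tilde h_1^2(X_i),\quad U^*_{[nt]}=\frac{U_{[nt]}-\theta}{V_n},$$
with $U^*_{[nt]}=0$ if $nt<m$ or $V_n=0$. We write $\tilde h_1(X_1)\in DAN$ if $B_n^{-1}\sum_{i\le n}\tilde h_1(X_i)\to_dN(0,1)$ for some $B_n$. It is classical that this holds if and only if $V_n/B_n\to_P1$ for some constants, which can be taken to be the same (see \cite{fel}, \cite{ggm}). One can then take $B_n$ increasing. It is regularly varying of index $\frac12$, and $B_n^2/n\to\E\tilde h_1^2(X_1)\in(0,\infty]$.

\head{Theorem 3.} \emph{Let $\E|h|<\infty$ and $\PP(\tilde h_1(X_1)\ne0)>0$. Then} (N) \emph{alone is equivalent to the statements of Theorem 2, and under} (N) \emph{the rank is $1$. Moreover, the following are equivalent.}
\begin{itemize}
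\item[(a)] \emph{Condition} (N) \emph{holds and} $nJ_n/(mV_n)\to_P1$.
\item[(b)] $\dfrac{[nt_0]}{m}U^*_{[nt_0]}\to_dN(0,t_0)$ \emph{for $t_0=\frac12$ and for $t_0=1$.}
\item[(c)] $\dfrac{[nt]}{m}U^*_{[nt]}\to_dW(t)$ \emph{on} $(D[0,1],\rho)$.
\item[(d)] \emph{An extension of the probability space carries a Wiener process $W$ with}
$$\sup_{0\le t\le1}\left|\frac{[nt]}{m}U^*_{[nt]}-\frac{W(nt)}{n^{1/2}}\right|=o_P(1).$$
\end{itemize}
\emph{Each of them implies that $\tilde h_1(X_1)\in DAN$, and that $V_n$ may be replaced in} (b)--(d) \emph{by $B_n$ or by the observable quantity $nJ_n/m$.}

\head{Corollary 1.} \emph{Let $\E|h|<\infty$ and $\tilde h_1(X_1)\in DAN$. If $n^2\,\PP(|h|>nB_n)\to0$, then} (a)--(d) \emph{of Theorem 3 hold. In particular, $\PP(|h|>x)=o(x^{-4/3})$ is sufficient, and so is $\PP(|h|>x)=O(x^{-4/3})$ when $\E\tilde h_1^2(X_1)=\infty$.}

\medskip
For comparison, Theorems 1 and 2 of Nasari \cite{nas} read as follows.

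\head{Theorem A.} \emph{If $\E(|h|^{4/3}\log^+|h|)<\infty$ and $\tilde h_1(X_1)\in DAN$, then} (b) \emph{(for all $t_0\in(0,1]$),} (c) \emph{and} (d) \emph{of Theorem 3 hold, both with $V_n$ and with $B_n$.}

\head{Remark 3.} Corollary 1 contains Theorem A. It also gives the jackknife Studentized version, which Nasari \cite{nas2} obtained under $\E|h|^{5/3}<\infty$. The exponents $\frac43$ and $\frac53$ appear for changepoint processes of order 2 in Cs\"org\H{o}, Szyszkowicz and Wang \cite{csw2}. The logarithm in Theorem A can already be removed by the Marcinkiewicz law of Gin\'e and Zinn \cite{gz1}, which needs $2j/(2j-1)$ moments of the canonical kernel of order $j\ge2$; see also \cite{kb}. These conditions are only sufficient. Example 1 satisfies Theorem 3 with no moment above the first. For $m=1$, (N) is O'Brien's criterion for $DAN$ \cite{ob}, and Theorem 3 is due to Gin\'e, G\"otze and Mason \cite{ggm} and to Cs\"org\H{o}, Szyszkowicz and Wang \cite{csw1}.

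\head{Remark 4.} For square integrable degenerate kernels, chaos limits and their functional versions are due to Neuhaus \cite{neu}, Rubin and Vitale \cite{rv} and Mandelbaum and Taqqu \cite{mt}. Gin\'e and Zinn \cite{gz2} proved a converse for the particular norming $n^{-m/2}$. D\"obler, Kasprzak and Peccati \cite{dkp} gave sufficient moment and contraction conditions for limits built from time-changed Wiener processes, for kernels depending on $n$. Herry, Malicet and Poly \cite{hmp} described the limit laws of polynomials in i.i.d.\ variables having all moments. Theorems 1 and 2 differ from these results in giving equivalences with neither moments nor norming specified. The jackknife bias factor $r$ agrees with the $L^2$ calculation of Efron and Stein \cite{es}. Besides \cite{rot} and \cite{moo}, our proofs borrow the subsampling idea of Politis and Romano \cite{pr}, Aldous's observation \cite{ald} that martingales with continuous finite-dimensional limits are tight, the scaling argument of Lamperti \cite{lam}, and a block construction of the kind used by Philipp \cite{phi}.

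\head{Proof of Theorems 1 and 2.}
We reduce both theorems to Theorem 4 below. The letters $c,C$ denote positive constants that may change from line to line. We use the following known facts.
\begin{itemize}
\item[(F1)] (\cite{moo}, Section 3.) Let $\xi_i$ be independent and centered, with $\|\xi_i\|_4\le\kappa\|\xi_i\|_2$. If $R$ is multilinear of degree at most $m$, then $\|R(\xi)\|_4\le(4\kappa)^m\|R(\xi)\|_2$. By Minkowski's inequality the same holds for vector coefficients, in any dimension. By the Paley--Zygmund inequality, $\PP(|R(\xi)|\ge\frac12\|R(\xi)\|_2)\ge c(m,\kappa)>0$.
\item[(F2)] A nonzero polynomial $R$ of degree at most $d$ in Gaussian variables satisfies $\|R\|_q\le C(d,q)\|R\|_2$ for $q<\infty$, and $\PP(|R|\le\ep\|R\|_2)\le Cd\,\ep^{1/d}$ (Carbery and Wright \cite{cw}).
\item[(F3)] (Nualart and Ortiz-Latorre \cite{no}.) For forms $P_n$ of a fixed degree $r$, $P_n(\bW(1))\to_dN(0,1)$ if and only if $|\nabla P_n(\bW(1))|^2\to r$ in $L^2$.
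\item[(F4)] (Kiefer \cite{kie}.) The empirical distribution function $F_L$ of $L$ independent vectors with any distribution function $F$ on $\mathbb R^q$ satisfies $\E\sup|F_L-F|\le C(q)L^{-1/2}$.
\item[(F5)] (A.~A.~Markov's inequality.) A polynomial $g$ of degree at most $m$ in one variable satisfies $|g'(0)|\le2m^2\max_{[0,1]}|g|$.
\end{itemize}

Fix $N\ge2m$. Let $\omega_1,\ldots,\omega_N$ be independent uniform variables on $(0,1)$, independent of the sample, with order statistics $\omega_{(k)}$. Write $\hP$ and $\hE$ for probability and expectation when $X_1,\ldots,X_N$ are held fixed. For $0<p\le1$ put
$$A(p)=\{i:\omega_i\le p\},\qquad\nu(p)=|A(p)|,\qquad\xi_i(p)=p^{-1}\mathbf 1(\omega_i\le p)-1.$$
List the observations in the order of increasing $\omega_i$, and mark statistics of this reordered sample by a hat. Thus $\hat U_k=U(A(\omega_{(k)}))$. Under $\PP$ the reordered sample has the law of the original one. Define
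$$Q(x)=\binom Nm^{-1}\sum_{I\subset\{1,\ldots,N\},\,|I|=m}(h_I-U_N)\prod_{i\in I}(1+x_i)=\sum_{1\le|S|\le m}\alpha_Sx_S,$$
$$\sigma_N^2=\sum_S\alpha_S^2,\qquad\tau_N^2=\max_{i\le N}\sum_{S\ni i}\alpha_S^2.$$
Both $\sigma_N$ and $\tau_N$ are symmetric functions of the sample. Put
$$H(p)=Q(\xi(p)),\quad T_i(p)=(1+\xi_i(p))\,\partial_iQ(\xi(p)),\quad\gamma(p)=p^m\binom Nm\Big/\binom{\nu(p)}m,$$
and $T=(T_1,\ldots,T_N)$. Only sets $I\subset A(p)$ contribute to $H(p)$, and $T_i(p)$ is the contribution of those containing $i$. Hence $T_i=0$ for $i\notin A$ and, with the argument $p$ omitted,
\begin{align}
U(A)-U_N&=\gamma H&&(\nu\ge m),\label{id1}\\
U(A)-U(A\setminus\{i\})&=\frac{\nu\gamma}{\nu-m}\Big(T_i-\frac m\nu H\Big)&&(\nu>m,\ i\in A).\label{id2}
\end{align}
Taking $p=1$ gives $d_{N,i}=N\alpha_{\{i\}}/(N-m)$, so that $M_N\le2\tau_N$.

As $p$ decreases, the $\xi_i(p)$ are independent martingales. So $H$ and $T$ are martingales under $\hP$, and
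\begin{equation}\label{var}
\hE H(p)^2=\sum_S\alpha_S^2\Big(\frac1p-1\Big)^{|S|},\qquad\hE|T(p)|^2=\frac1p\sum_S|S|\,\alpha_S^2\Big(\frac1p-1\Big)^{|S|-1}.
\end{equation}
These conditional moments are finite for every kernel, which is why no moments of $h$ are needed.

\head{Lemma 1.} \emph{Let $0<\delta\le\frac12$.}
\begin{itemize}
\item[(i)] \emph{For $\ep>0$, $\hP(|\hat U_k-U_N-H(k/N)|>\ep\sigma_N)\to0$ as $N\to\infty$, uniformly in the sample and in $\delta N\le k\le N/2$.}
\item[(ii)] \emph{For large $N$, all $\delta N\le k\le N/2$, all real $a$ and all $x>0$,}
$$\PP(\sigma_N+|U_N-a|>6x)\le C(m,\delta)\,\PP(|U_k-a|>x).$$
\item[(iii)] \emph{For all $m\le k\le N$ and $x>0$,}
$$\hP\Big(\max_{k\le j\le N}|\hat U_j-U_N|>x\sigma_N\Big)\le C(m)\,(N/k)^mx^{-2}.$$
\end{itemize}

\head{Proof.} (i) By \eqref{var} and Doob's inequality, $\hE H(k/N)^2\le C\sigma_N^2$ and, for $\eta<\delta/2$,
$$\hE\sup_{|p-k/N|\le\eta}|H(p)-H(k/N)|^2\le C\eta\,\sigma_N^2,$$
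with $C=C(m,\delta)$. Also $\omega_{(k)}-k/N\to_P0$ and $\gamma(\omega_{(k)})\to_P1$, uniformly in $k$. Now apply \eqref{id1} at $p=\omega_{(k)}$.

(ii) Let $s^2=(U_N-a)^2+\sigma_N^2$. Since $k/N\le\frac12$, the polynomial $U_N-a+H(k/N)$ has conditional second moment at least $s^2$. By (F1) and (i), $\hP(|\hat U_k-a|\ge s/4)\ge c(m,\delta)$ for large $N$. Integrate over the event $\{s>4x\}$, which contains the event in (ii).

(iii) Let $\mathcal E$ be the event that $\omega_{(k)}\ge k/(4N)$ and that $\omega_{(j)}\le4j/N$ for all $j$. The first requirement fails with probability at most $\frac14$, because $\E\nu(k/(4N))=k/4$. So does the second, because $\omega_{(j)}/j$ is an average of exchangeable spacings and hence a reverse martingale, with mean $1/(N+1)$. Thus $\PP(\mathcal E)\ge\frac12$. On $\mathcal E$ we have $\gamma(\omega_{(j)})\le(4m)^m$ for $j\ge m$, so
$$\max_{k\le j\le N}|\hat U_j-U_N|\le(4m)^m\sup_{p\ge k/(4N)}|H(p)|.$$
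The left side depends on $\omega$ only through the ranks, which are independent of $\mathcal E$. The probability in (iii) is therefore at most twice the probability that the right side exceeds $x\sigma_N$. Doob's inequality and \eqref{var} finish the proof. \hfill$\square$

\medskip
Call $(a_n,b_n)$ a \emph{norming} if $(U_n-a_n)/b_n$ is tight and has no constant subsequential limit in law.

\head{Lemma 2.} \emph{Let $(a_n,b_n)$ be a norming. For each integer $K\ge1$ we have $b_k+|a_k-a_n|=O(b_n)$, uniformly in $n/K\le k\le Kn$. Moreover, $\sigma_n=O_P(b_n)$ and} $\lim_{\eta\downarrow0}\limsup_n\PP(\sigma_n\le\eta b_n)=0$.

\head{Proof.} Parts (ii) and (iii) of Lemma 1, with $N=2Kn$, give
$$\max_{n/K\le k\le Kn}|U_k-a_n|=O_P(b_n).$$
So for any $k=k(n)$ in this range the variables
$$\frac{b_k}{b_n}\cdot\frac{U_k-a_k}{b_k}+\frac{a_k-a_n}{b_n}$$
are tight. As $(U_k-a_k)/b_k$ is tight with no constant subsequential limit, $b_k/b_n$ is bounded, and then so is $(a_k-a_n)/b_n$. Lemma 1(ii) with $k=[N/2]$ now gives $\sigma_N=O_P(b_N)$.

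For the last claim, let $U_n'$ be an independent copy of $U_n$. There is $\ep>0$ with $\PP(|U_n-U_n'|>2\ep b_n)\ge\ep$ for large $n$. Take $2K$ disjoint blocks of size $n=[N/(2K)]$ in $\{1,\ldots,N\}$. With probability at least $1-(1-\ep)^K$, some block $A$ has $|U(A)-U_N|>\ep b_n$. By Lemma 1(iii) and exchangeability, all blocks have $|U(A)-U_N|\le x\sigma_N$, except with probability $C_Kx^{-2}$. Hence
$$\PP(\sigma_N\le\ep b_n/x)\le(1-\ep)^K+C_Kx^{-2}.$$
Since $b_N\le C_Kb_n$, the claim follows on taking first $K$ and then $x$ large. \hfill$\square$

\head{Lemma 3.} \emph{Each of} (N), (b) \emph{of Theorem 1, and} (b) \emph{of Theorem 2 implies}
\begin{equation}\label{inf}
\PP(\tau_N\ge\ep\sigma_N)\longrightarrow0\quad\text{for every }\ep>0.
\end{equation}

\head{Proof.} Throughout, $i$ is an index at which the maximum defining $\tau_N$ is attained.

Assume (N) and take $p=\frac12$. Let $M'$ and $J'$ be the jackknife quantities of the subsample $A(\frac12)$, both set to $0$ if $\nu\le m$. The set $A(\frac12)$ is independent of the sample and $\nu\to_P\infty$. So $\PP(M'\ge\eta J')\to0$ for every $\eta>0$. Fix a sample with $\tau_N\ge\ep\sigma_N$. Since $\hE T_i^2=2\tau_N^2$, (F1) gives $\hP(|T_i|\ge\tau_N/2)\ge c$. Also $\hE(|T|^2+H^2)\le(2m+1)\sigma_N^2$, and $\nu\gamma/(\nu-m)\to_P1$. By \eqref{id2} and Chebyshev's inequality,
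$$\hP(M'\ge\ep\sigma_N/4,\ J'\le C\sigma_N)\ge c/2$$
for large $N$, uniformly in such samples, including those with $\sigma_N=0$. Therefore $\frac c2\,\PP(\tau_N\ge\ep\sigma_N)\le\PP(M'\ge\ep J'/(4C))\to0$.

For the other two cases put $k_l=n+[ln/K]$, $0\le l\le K$. We first show that \eqref{inf} holds whenever some norming satisfies
\begin{equation}\label{grid}
\lim_{K\to\infty}\limsup_{n\to\infty}\PP\Big(\max_{l<K}|U_{k_{l+1}}-U_{k_l}|>\ep b_n\Big)=0\quad\text{for every }\ep>0.
\end{equation}
Take $n=[N/4]$ and $p_l=k_l/N$. For large $N$ we have $p_l\in[\frac15,\frac12]$, $p_{l+1}-p_l\le1/K$ and $p_K-p_0\ge\frac15$. The process $\tilde H=H-T_i$ is obtained by setting $x_i=-1$ in $Q$. The resulting polynomial has sum of squared coefficients at most $2\sigma_N^2$. Neither $\tilde H$ nor $\partial_iQ(\xi(\cdot))$ depends on $\omega_i$. If $\omega_i\in(p_l,p_{l+1}]$, then
$$H(p_{l+1})-H(p_l)=p_{l+1}^{-1}\,\partial_iQ(\xi(p_{l+1}))+\big(\tilde H(p_{l+1})-\tilde H(p_l)\big).$$
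By (F1), the first term has modulus at least $\tau_N$ with probability at least $c$. The second has second moment at most $C\sigma_N^2/K$. Summing over the disjoint events $\{\omega_i\in(p_l,p_{l+1}]\}$ and using Lemma 1(i), we get, for $N\ge N_0(K)$,
$$\hP\Big(\max_{l<K}|\hat U_{k_{l+1}}-\hat U_{k_l}|\ge\tau_N-CK^{-1/2}\sigma_N\Big)\ge c,$$
where $c$ and $C$ depend only on $m$. Thus $c\,\PP(\tau_N>\ep b_n+CK^{-1/2}\sigma_N)$ is at most the probability in \eqref{grid}. Together with Lemma 2 this gives \eqref{inf}.

Statement (b) of Theorem 1 clearly implies \eqref{grid}. It remains to derive \eqref{grid} from (b) of Theorem 2. Fix $K$ and $l<K$, and put $k=k_l$ and $q=k_{l+1}-k_l$. For large $n$ we have $q\le2n/K$. Let $A_0=\{1,\ldots,k\}$, and let $A_1,\ldots,A_K$ be the next $K$ blocks of $q$ indices. For $L\subset\{1,\ldots,K\}$ put
$$f(L)=b_n^{-1}\binom km^{-1}\sum_{I\subset A_0\cup\bigcup_{j\in L}A_j}(h_I-a_n),\qquad\Delta_j=f(\{j\})-f(\emptyset).$$
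Each $f(L)$ involves between $n$ and $4n$ observations. By Lemma 2 and the normal limit, there is $C$, independent of $K$, such that
\begin{equation}\label{subg}
\limsup_n\PP(|f(L)|>x)\le Ce^{-x^2/C},\qquad x>0.
\end{equation}
Consider $g(p)=\sum_Lp^{|L|}(1-p)^{K-|L|}f(L)$. A set $I$ that meets exactly $j$ of the blocks $A_1,\ldots,A_K$ contributes a multiple of $p^j$. So $g$ has degree at most $m$. Since $g'(0)=\sum_j\Delta_j$, (F5) gives
$$\Big|\sum_{j=1}^K\Delta_j\Big|\le2m^2\max_L|f(L)|.$$
Given $X_1,\ldots,X_k$, the $\Delta_j$ are i.i.d. By Jensen's inequality, for either sign,
$$\PP(\pm\Delta_1>\ep)^K\le\PP(\pm\Delta_j>\ep\text{ for all }j)\le\sum_L\PP\Big(|f(L)|>\frac{K\ep}{2m^2}\Big).$$
There are $2^K$ sets $L$. Using \eqref{subg} and taking $K$th roots, we obtain $\limsup_n\PP(|\Delta_1|>\ep)\le Ce^{-K\ep^2/C}$. Finally,
$$\frac{U_{k+q}-U_k}{b_n}-\Delta_1=\left(\binom km\Big/\binom{k+q}m-1\right)f(\{1\}),$$
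and the factor in parentheses is at most $C/K$ in modulus. Another use of \eqref{subg} and summation over $l$ bound the upper limit in \eqref{grid} by $CKe^{-K\ep^2/C}$. This tends to $0$. \hfill$\square$

\medskip
The main step is the following theorem.

\head{Theorem 4.} \emph{If \eqref{inf} holds, then} (c) \emph{of Theorem 1 holds, and} $\tau_n=o_P(b_n)$.

\head{Proof of Theorem 4.} Say that two sequences of random elements \emph{merge} if both are tight and they have the same limit in law along every subsequence on which either converges. Choose positive $\ep_n\downarrow0$ with $\PP(\tau_N\ge\ep_n\sigma_N)\le\ep_n$ for all $N\ge n$. In Steps 1 and 2, $n$ is large, $K=K_n=[\log(1/\ep_n)]$ and $N=Kn$.

\medskip\noindent\emph{Step 1: a fixed sample.} For each $n$ fix any values of $X_1,\ldots,X_N$ for which $\tau_N<\ep_n\sigma_N$. For these values define
$$a_n=U_N,\qquad b_n^2=\sum_S\alpha_S^2K^{|S|},\qquad R_n(x)=Q(K^{1/2}x)/b_n.$$
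Let $w_{n,j}$ be the sum of the squared coefficients of $R_n$ of degree $j$. Let $\iota_i$ be the sum of the squared coefficients of the monomials of $R_n$ containing $x_i$. Then
$$\sum_{j=1}^mw_{n,j}=1,\qquad\sum_i\iota_i\le m,\qquad\max_i\iota_i\le K^m\ep_n^2.$$
Put $G_n(t)=R_n(\bW(t)/t)$ for $t>0$, and $\Gamma_n=(G_n,|\nabla R_n(\bW(1))|)$. Give $C(0,\infty)$ the locally uniform topology, and set $\hat U_x=U_N$ for $x>N$. We claim that, under $\hP$,
\begin{equation}\label{cond}
\Big(\frac{\hat U_{n\,\cdot}-a_n}{b_n},\ \frac{\hat J_n}{b_n}\Big)\quad\text{and}\quad\Gamma_n\quad\text{merge in }C(0,\infty)\times\mathbb R.
\end{equation}

The processes $\tilde W_i(u)=uW_i(1/u)$ are Wiener processes. So $G_n$ is a centered martingale in decreasing $t$, with variance
$$v_n(t)=\sum_{j=1}^mw_{n,j}t^{-j}.$$
By (F2), $\E(G_n(s)-G_n(t))^4\le C(t-s)^2$ on compact subsets of $(0,\infty)$. Also $\E|\nabla R_n(\bW(1))|^2\le m$. Hence $\Gamma_n$ is tight.

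Put $\zeta_i(t)=K^{-1/2}\xi_i(t/K)$ and $H_n(t)=H(t/K)/b_n=R_n(\zeta(t))$. The process $\zeta_i$ has the same mean and covariance as $\tilde W_i(1/t-1/K)$. Fix $t_1,\ldots,t_q$ and consider the vector
$$\big(R_n(\zeta(t_1)),\ldots,R_n(\zeta(t_q)),\ \nabla R_n(\zeta(1))\big)\in\mathbb R^q\times\mathbb R^N.$$
Replace the $\zeta_i$ by these Gaussian processes one at a time. At step $i$ the vector is an affine function of the $i$th process, with coefficients independent of that process. The linear part has second moment at most $C\iota_i$. By (F1), with $\kappa^4\le CK$, its third absolute moment is at most $CK^m\iota_i^{3/2}$. Take a test function $(y,u)\mapsto\psi(y,|u|^2)$ with $\psi\in C_c^\infty(\mathbb R^{q+1})$. Its third derivative is bounded in operator norm, independently of $N$. In Taylor's formula the terms of order at most two have the same expectation before and after each replacement. So the total change in expectation is at most
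$$CK^m\sum_i\iota_i^{3/2}\le CK^{3m/2}\ep_n\longrightarrow0.$$
Replacing $1/t-1/K$ by $1/t$ then changes the vector by $O(K^{-1/2})$ in $L^2$. Thus the finite-dimensional distributions of $(H_n,|\nabla R_n(\zeta(1))|)$ and of $\Gamma_n$ merge.

For $s<t$, Doob's inequality gives
$$\hP\Big(\sup_{s\le u\le t}|H_n(u)-H_n(t)|>2\ep\Big)\le\ep^{-1}\hE\big(|H_n(s)-H_n(t)|-\ep\big)^+.$$
The second moments are bounded, so $H_n$ may be replaced by $G_n$ on the right with an error $o(1)$. The upper limit is therefore at most $C\ep^{-4}(t-s)^2$. Summing over a fine partition shows that $H_n$ is asymptotically equicontinuous in probability on compact sets.

The variable $\nu(t/K)$ has mean $nt$ and variance at most $nt$, and it is monotone in $t$. Hence $K\omega_{(k)}-k/n\to_P0$ and $\gamma(\omega_{(k)})\to_P1$, uniformly for $k/n$ in compact subsets of $(0,\infty)$. By \eqref{id1}, $(\hat U_{nt}-a_n)/b_n-H_n(t)\to0$ in $\hP$-probability, locally uniformly in $t$.

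We turn to $\hat J_n$. By \eqref{var},
$$b_n^{-2}\,\hE|T(t/K)|^2=t^{-1}\sum_jj\,w_{n,j}(1/t-1/K)^{j-1}.$$
This is bounded and Lipschitz near $t=1$, uniformly in $n$. Doob's inequality and \eqref{id2} at $p=\omega_{(n)}$ therefore give $(\hat J_n-|T(1/K)|)/b_n\to0$ in $\hP$-probability. Write $\xi_i=\xi_i(1/K)$ and $F_i=(\partial_iR_n(\zeta(1)))^2$. As $(1+\xi_i)^2=K(1+\xi_i)$,
$$b_n^{-2}|T(1/K)|^2=|\nabla R_n(\zeta(1))|^2+\sum_i\xi_iF_i.$$
Each $\xi_j$ takes only two values, and $F_i$ does not involve $\xi_i$. So $\xi_iF_i$ is a linear combination of the orthogonal products $\xi_S$ with $i\in S$ and $|S|\le2m$. A given $\xi_S$ thus occurs for at most $2m$ indices $i$. By the Cauchy--Schwarz inequality and (F1),
$$\hE\Big(\sum_i\xi_iF_i\Big)^2\le2m\sum_i\hE\xi_i^2\,\hE F_i^2\le CK^m\sum_i\iota_i^2\le CK^{2m}\ep_n^2\longrightarrow0.$$
This proves \eqref{cond}.

\medskip\noindent\emph{Step 2: choice of the sample.} List in one sequence the statistic $J_n$, the values $U_{nt}$ for rational $t>0$, and the moduli
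$$\sup\{|U_{ns}-U_{nt}|:\ s,t\in[1/j,j],\ |s-t|\le1/l\},\qquad j,l=1,2,\ldots.$$
Let $\Phi_{n,q}$ be the vector of the first $q$ of them. It depends only on the first $j_qn$ observations, for some integer $j_q$. Put
$$e_{n,q}=\sup_{y\in\mathbb R^q}\big|\hP(\hat\Phi_{n,q}\le y)-\PP(\Phi_{n,q}\le y)\big|,$$
with $e_{n,q}=1$ if $K<j_q$. Evaluate $\Phi_{n,q}$ on $[K/j_q]$ disjoint blocks of the reordered sample. Under $\PP$ the resulting vectors are i.i.d. Under $\hP$ each has the law of $\hat\Phi_{n,q}$. Jensen's inequality and (F4), applied to their empirical distribution function, give $\E e_{n,q}\le C(q)[K/j_q]^{-1/2}\to0$.

Thus $\sum_q2^{-q}e_{n,q}\to_P0$. Since also $\PP(\tau_N<\ep_n\sigma_N)\to1$, the samples in Step 1 can be chosen so that $e_{n,q}\to0$ for every $q$. We make this choice. From now on $a_n$, $b_n$ and $R_n$ are deterministic. The distances $e_{n,q}$ are unchanged by increasing affine maps of the coordinates. So the finite-dimensional limits and the estimates for the moduli in \eqref{cond} carry over to the unconditional law. With $Y_n(t)=(U_{nt}-a_n)/b_n$, we conclude that, under $\PP$,
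\begin{equation}\label{uncond}
(Y_n,\ J_n/b_n)\quad\text{and}\quad\Gamma_n\quad\text{merge in }C(0,\infty)\times\mathbb R.
\end{equation}

\medskip\noindent\emph{Step 3: only one degree survives.} Consider any sequence of pairs $n,n'\to\infty$ with $n'/n\to\lambda\in(0,\infty)$. Pass to a subsequence on which $Y_n\to_dG$, $Y_{n'}\to_dG'$ and the weights converge. By \eqref{uncond} and (F2), $G$ and $G'$ are centered, with positive variance functions $v=\lim v_n$ and $\bar v=\lim v_{n'}$. We have
$$Y_n(tn'/n)=\frac{b_{n'}}{b_n}\,Y_{n'}(t)+\frac{a_{n'}-a_n}{b_n}.$$
By the convergence of types theorem, $b_{n'}/b_n\to\beta>0$ and $(a_{n'}-a_n)/b_n\to\alpha$, say. Comparing means and variances gives $\alpha=0$ and $v(\lambda t)=\beta^2\bar v(t)$ for all $t$. Since $\bar v(1)=1$ and the subsequence was arbitrary,
\begin{equation}\label{scale}
a_{n'}-a_n=o(b_n),\qquad\frac{b_{n'}^2}{b_n^2}=v_n(\lambda)+o(1),\qquad w_{n',j}=\frac{\lambda^{-j}w_{n,j}}{v_n(\lambda)}+o(1).
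\end{equation}

Let $r$ be the least $j$ with $\limsup_kw_{2^k,j}>0$, and put $x_k=w_{2^k,r}$. Then $v_{2^k}(2)\le2^{-r}(1+x_k)/2+o(1)$, so that
$$x_{k+1}\ge\frac{2x_k}{1+x_k}-o(1).$$
For every small $\eta>0$ we have $x_k\ge\eta$ infinitely often. The function $2x/(1+x)$ is increasing, and on $[\eta,1-\eta]$ it exceeds $x$ by at least a fixed positive amount. So $x_k$ eventually reaches $[1-\eta,1]$ and stays there. Thus $x_k\to1$. Applying \eqref{scale} with $n=2^k\le n'<2^{k+1}$ shows that $w_{n,r}\to1$ along all integers.

Now \eqref{scale} gives $b_{[\lambda n]}/b_n\to\lambda^{-r/2}$. Hence $b_n=n^{-r/2}\ell(n)$ with $\ell$ slowly varying. Next, $a_{2^{k+1}}-a_{2^k}=o(b_{2^k})$ and $b_{2^{k+1}}/b_{2^k}\to2^{-r/2}<1$. So $a_{2^k}$ has a limit $\theta$, and $a_{2^k}-\theta=o(b_{2^k})$. By \eqref{scale}, $a_n-\theta=o(b_n)$.

Let $P_n$ be the part of $R_n$ of degree $r$, divided by $w_{n,r}^{1/2}$. The sum of the squared coefficients of $R_n-P_n$ tends to $0$, so by Doob's inequality $P_n$ may replace $R_n$ in $\Gamma_n$. Also $t^rP_n(\bW(t)/t)=P_n(\bW(t))$. Consequently the pairs
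\begin{equation}\label{pairs}
\Big(t^r\,\frac{U_{nt}-\theta}{b_n},\ \frac{J_n}{b_n}\Big)\quad\text{and}\quad\big(P_n(\bW(t)),\ |\nabla P_n(\bW(1))|\big)
\end{equation}
merge in $C[\delta,1]\times\mathbb R$ for each $\delta\in(0,1)$. In particular, $(\theta,b_n)$ is a norming. Lemma 2 and \eqref{inf} give $\tau_n=o_P(b_n)$.

\medskip\noindent\emph{Step 4: small $t$.} We show that, for some $k_0$,
\begin{equation}\label{tail}
\pi(k,x):=\PP\Big(\max_{k\le j\le2k}|U_j-\theta|>xb_k\Big)\le Cx^{-1/m},\qquad k\ge k_0,\ x>0.
\end{equation}
By Lemma 2 and regular variation, there are $C_0$ and $k_0$ with $\PP(\sigma_N+|U_N-\theta|>C_0b_k)\le\frac14$ for all $N\ge k\ge k_0$. Take $N=2kL$ and split the sample into $L$ blocks of length $2k$. Let $U_j^{(l)}$ be computed from the first $j$ observations of block $l$. By Lemma 1(iii) and exchangeability,
$$\PP\Big(\max_{l\le L}\ \max_{k\le j\le2k}|U^{(l)}_j-U_N|>y\sigma_N\Big)\le CL^{m+1}y^{-2}.$$
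This is at most $\frac14$ when $y$ is a suitable multiple of $L^m$. The blocks are independent, so $(1-\pi(k,C_1L^m))^L\ge\frac12$ for a constant $C_1$. Hence $\pi(k,C_1L^m)\le1/L$ for every integer $L\ge1$, which gives \eqref{tail}.

Increase $k_0$ if necessary. By Potter's bounds for regularly varying sequences, $(k/n)^rb_k/b_n\le C(k/n)^{1/4}$ for $k_0\le k\le n$. Summing \eqref{tail} over the powers of two $k\in[k_0,\delta n]$, we obtain
$$\PP\Big(\sup_{2k_0/n\le t\le\delta}t^r|U_{nt}-\theta|>\ep b_n\Big)\le C\ep^{-1/m}\delta^{1/(4m)}.$$
The range $t\le2k_0/n$ is negligible because $n^rb_n\to\infty$. On the Gaussian side, $\E\sup_{t\le\delta}P_n(\bW(t))^2\le4\delta^r$. So the pairs \eqref{pairs} merge in $C[0,1]\times\mathbb R$, and their Prokhorov distance tends to $0$.

By Strassen's theorem \cite{str}, the pairs can be coupled so that their distance tends to $0$ in probability. Regular conditional distributions transfer each coupling, together with the underlying $\bW^{(n)}$, to an extension of the original space. Tightness in $C[0,1]$ allows $t$ to be replaced by $[nt]/n$ in the first pair. This proves Theorem 4. \hfill$\square$

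\head{Completion of the proof of Theorem 1.} By Lemma 3 and Theorem 4, each of (a) and (b) implies (c) together with $M_n\le2\tau_n=o_P(b_n)$. The polynomial $|\nabla P_n(\bW(1))|^2$ has mean $r\ge1$, so by (F2) it is bounded away from zero in probability. The same is then true of $J_n/b_n$. This gives (a) and \eqref{stud}.

Assume (c) and apply it with $2n$ in place of $n$. On $[1,2]$, the process $(U_{[nt]}-\theta)/b_{2n}$ is within $o_P(1)$ of $(t/2)^{-r}P_{2n}(\bW^{(2n)}(t/2))$. These processes are tight in $C[1,2]$. At $t=1$ they have variance $2^r$ and bounded fourth moments. This gives (b). Finally, $\theta$ is the limit of $U_n$ in probability, and $r$ is unique because the scales $b_n$ of any two normings are of the same order. \hfill$\square$

\head{Completion of the proof of Theorem 2.} Clearly (c) implies (b). Assume (b). By Lemma 3 and Theorem 4 the statements of Theorem 1 hold, with constants $b_n'$, say. Every subsequential limit of $(U_n-\theta)/b_n'$ has mean $0$ and variance $1$. By convergence of types, $b_n'/b_n\to1$, $a_n-\theta=o(b_n)$ and $P_n(\bW(1))\to_dN(0,1)$. Then (F3) gives $J_n^2/b_n^2\to_Pr$, and (a) follows.

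Assume (a), and take $b_n$ and $P_n$ from Theorem 1. Then $\beta_n/b_n$ is bounded, and $|\nabla P_n(\bW(1))|^2-\beta_n^2/b_n^2\to0$ in probability. By (F2) this also holds in $L^2$. Taking expectations shows that $|\nabla P_n(\bW(1))|^2\to r$ in $L^2$. By Brownian scaling, the quadratic variation of $P_n(\bW(t))$ satisfies
$$\int_0^t|\nabla P_n(\bW(s))|^2\,ds\longrightarrow\int_0^trs^{r-1}\,ds=t^r$$
in probability, uniformly on $[0,1]$. The Dambis--Dubins--Schwarz theorem gives $P_n(\bW(t))\to_dW(t^r)$ in $C[0,1]$. Hence (c) holds.

It remains to prove \eqref{single} when $r=1$. Put $Z(u,v)=(v-u)(U(\{u+1,\ldots,v\})-\theta)$, with $Z(u,v)=0$ if $v-u<m$. We claim that
\begin{equation}\label{add}
\max_{k\le n}|Z(0,n+k)-Z(0,n)-Z(n,n+k)|=o_P(n^{1/2}\ell(n)).
\end{equation}
By (c), each term divided by $n^{1/2}\ell(n)$ is asymptotically equicontinuous in $k/n$. So it suffices to treat $k=[ns]$ for fixed $s$. Let $(Z_0,Z_1,Z_2)$ be a subsequential limit in law of the three normalized terms. The variables $Z_1$ and $Z_2$ are independent. By (c), $(Z_1,Z_0)$ has the law of $(W(1),W(1+s))$. By (c) and exchangeability, $(Z_2,Z_0)$ has the law of $(W(s),W(1+s))$. Therefore
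$$\E(Z_0-Z_1-Z_2)^2=(1+s)+1+s-2-2s=0,$$
which proves \eqref{add}.

By (c) and Strassen's theorem, there are Wiener processes $W^{[j]}$, $j\ge0$, with
$$\sup_{0\le u\le2^j}\big|Z(2^j,2^j+[u])/\ell(2^j)-W^{[j]}(u)\big|=o_P(2^{j/2}).$$
We may take $W^{[j]}$ to be a function of the observations in $(2^j,2^{j+1}]$ and of its own auxiliary uniform variable. These processes are then independent. Let $W$ be a Wiener process whose increments on $[2^j,2^{j+1}]$ are given by $W^{[j]}$.

Fix $q$ and let $2^i<n\le2^{i+1}$. For $i-q\le j\le i$ we have $\ell(2^j)/\ell(n)\to1$. By \eqref{add} at these $q+1$ scales, the increments of $Z(0,[u])/\ell(n)-W(u)$ on $[2^{i-q},n]$ are uniformly $o_P(n^{1/2})$. On $[0,2^{i-q}]$, the supremum of the modulus of either term, divided by $2^{(i-q)/2}$, converges in law to $\sup_{t\le1}|W(t)|$. Letting $n\to\infty$ and then $q\to\infty$ proves \eqref{single}. \hfill$\square$

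\head{Proof of Theorem 3.} Assume (N). By the law of large numbers for $U$-statistics, the constant $\theta$ of Theorem 1 is $\E h$. Let $\bar h_{n,i}$ be the average of the $h_I$ with $i\in I\subset\{1,\ldots,n\}$. Then $d_{n,i}=m(\bar h_{n,i}-U_n)/(n-m)$. The $L^1$ law of large numbers for $U$-statistics, applied conditionally on $X_1$, and dominated convergence give $\E|\bar h_{n,1}-U_n-\tilde h_1(X_1)|\to0$. By exchangeability,
$$n^{1/2}J_n\ge\sum_{i=1}^n|d_{n,i}|\longrightarrow_Pm\,\E|\tilde h_1(X_1)|>0.$$
As $J_n=O_P(n^{-r/2}\ell(n))$, this forces $r=1$. Then $J_n/b_n\to_P1$ by Remark 1, so (a) of Theorem 2 holds. This proves the first assertion.

If (a) of Theorem 3 holds, it follows that $mV_n/(nb_n)\to_P1$. Thus $\tilde h_1(X_1)\in DAN$ with $B_n\sim nb_n/m$, and \eqref{single} gives (d) with each of the three normalizations. Clearly (d) implies (c), and (c) implies (b).

Assume (b). Put $Z_n=n(U_n-\theta)/m$ and $\chi_n=V_n^2/V_{2n}^2$. Since $\PP(V_n=0)\to0$, zero denominators may be ignored. Let $(Y,Y',\chi)$ be a subsequential limit in law of $(Z_n/V_n,\,Z_n/V_{2n},\,\chi_n)$. Then $Y$ is $N(0,1)$, $Y'$ is $N(0,\frac12)$, and $Y'^2=\chi Y^2$. Hence
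$$\E\log\chi=\E\log Y'^2-\E\log Y^2=-\log2.$$
Exchanging the two halves of the sample shows that $\chi$ and $1-\chi$ have the same law. So $\E\log(4\chi(1-\chi))=0$. Since $4\chi(1-\chi)\le1$, we get $\chi=\frac12$ a.s.

Thus $V_n/V_n'\to_P1$ for an independent copy $V_n'$ of $V_n$. If $\beta_n$ is a median of $V_n$, then
$$\tfrac12\,\PP(V_n>(1+\ep)\beta_n)\le\PP(V_n>(1+\ep)V_n')\longrightarrow0,$$
and the lower tail is treated in the same way. So $V_n/\beta_n\to_P1$ and $Z_n/\beta_n\to_dN(0,1)$. Theorem 2, with $b_n=m\beta_n/n$, now gives (N) and $J_n^2/b_n^2\to_Pr=1$. This is (a). \hfill$\square$

\head{Proof of Corollary 1.} We truncate the kernel as in \cite{csw2} and \cite{nas}, but at the level $u_n=nB_n$. For a symmetric integrable kernel $f$, let $\mathcal R_n(f)$ be its $U$-statistic minus $\E f$ and minus $\frac mn\sum_{i\le n}\tilde f_1(X_i)$. This is linear in $f$. The triangle inequality and Hoeffding's variance formula \cite{hof} give
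$$\E|\mathcal R_n(f)|\le C\,\E|f|,\qquad\E\mathcal R_n(f)^2\le Cn^{-2}\,\E f^2.$$
We have $\PP(|h|>u_n)=o(n^{-2})$ and $u_{2n}/u_n\to2^{3/2}\in(2,4)$. Comparison with geometric series yields
\begin{align*}
\E|h|\mathbf 1(|h|>u_n)&\le\sum_{j\ge0}u_{2^{j+1}n}\,\PP(|h|>u_{2^jn})=o(u_n/n^2)=o(B_n/n),\\
\E h^2\mathbf 1(|h|\le u_n)&\le u_1^2+\sum_{j\ge0:\,2^j<n}u_{2^{j+1}}^2\,\PP(|h|>u_{2^j})=o(u_n^2/n^2)=o(B_n^2).
\end{align*}
Therefore $n\mathcal R_n(h)/B_n\to_P0$, and $n(U_n-\theta)/(mB_n)\to_dN(0,1)$. Since $V_n/B_n\to_P1$ and $B_{[n/2]}/B_n\to2^{-1/2}$, statement (b) of Theorem 3 holds. The two special cases follow from $B_n^2/n\to\E\tilde h_1^2(X_1)$. \hfill$\square$

\medskip
The following examples show that Theorem 3 applies to kernels with no moment above the first, that the tail condition of Corollary 1 is sharp in the finite variance case, and that every rank occurs.

\head{Example 1.} Let $X_1$ be symmetric and a.s.\ nonzero, with $\mu=\E|X_1|<\infty$ and $\E|X_1|^p=\infty$ for all $p>1$. Take $h(x,y)=|x|\operatorname{sgn}y+|y|\operatorname{sgn}x$. Since $|h|=|X_1+X_2|$ a.s., the kernel has no moment of order above $1$. Here $\theta=0$, $\tilde h_1(x)=\mu\operatorname{sgn}x$, $V_n=\mu n^{1/2}$, and
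$$\frac n2\,U_n=\frac1{n-1}\Big(\sum_{i\le n}|X_i|\sum_{j\le n}\operatorname{sgn}X_j-\sum_{i\le n}X_i\Big).$$
The law of large numbers and the central limit theorem give (b) of Theorem 3. So all its statements hold, including the Studentized ones.

\head{Example 2.} Let $X_1$ be uniform on $[0,1)$. Choose $f$ so that $f(X_1)$ is symmetric with $\PP(|f(X_1)|>x)=x^{-4/3}$ for $x\ge1$. Take $h(x,y)=x+y+f((x+y)\bmod1)$. Then $\tilde h_1(x)=x-\frac12$ and $\PP(|h|>x)\sim x^{-4/3}$. If the statements of Theorem 3 held, Theorem 4 would give
$$\binom n2^{-1}\max_I|h_I-U_n|\le\tau_n=o_P(n^{-1/2}).$$
But the variables $f((X_i+X_j)\bmod1)$, $i<j\le n$, are pairwise independent. By the second moment method, one of them exceeds $n^{3/2}$ in modulus with probability at least $\frac13-o(1)$. So $o(x^{-4/3})$ cannot in general be replaced by $O(x^{-4/3})$ in Corollary 1.

\head{Example 3.} We use a block diagonal kernel, of a type familiar from \cite{gklz}. Let $\PP(X_1=j)=\PP(X_1=-j)=2^{-j-1}$ for $j\ge1$. Put $h(x_1,\ldots,x_r)=2^{jr/2}\prod_i\operatorname{sgn}x_i$ if $|x_1|=\cdots=|x_r|=j$, and $h=0$ otherwise. Averaging $h$ over the $r$-subsets of $m$ arguments gives a kernel of order $m\ge r$ with the same $U_n$.

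Let $N_j$ be the number of $i\le n$ with $|X_i|=j$. Write $\binom nrU_n=\sum_j\eta_j$, where $\eta_j$ is the contribution of these observations. Given all $|X_i|$, the $\eta_j$ are independent and centered, with variances $s_j^2=2^{jr}\binom{N_j}r$. By (F1) their fourth moments are at most $Cs_j^4$. We have $\E s_j^2=\binom nr$. For $2^j\le n$, Hoeffding's variance formula gives $\operatorname{Var}(s_j^2)\le Cn^{2r-1}2^j$. Hence
$$\sum_{2^j\le n}s_j^2=\binom nr\log_2n+O_P(n^r),\qquad\sum_{2^j\le n}s_j^4=O_P(n^{2r}\log n).$$
The terms with $2^j>n$ contribute $O_P(n^{r/2})$, because $\max_{i\le n}|X_i|\le\log_2n+O_P(1)$. Lyapunov's theorem, applied conditionally, gives
$$\Big(\binom nr\Big/\log_2n\Big)^{1/2}U_n\longrightarrow_dN(0,1).$$
So the rank is $r$. Theorem 2 then yields
$$\Big(\frac{[nt]}n\Big)^r\,\frac{U_{[nt]}}{J_n}\longrightarrow_dr^{-1/2}\,W(t^r)\quad\text{on }(D[0,1],\rho).$$

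\end{document}
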